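\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{The Weight Spectrum of Stochastic Gradient Descent on Gaussian Data\\ Inherits the Tail Index of Its Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two power laws are associated with stochastic gradient descent (SGD). The stationary law of its iterates has a power tail by Kesten's theorem, and the singular values of trained weight matrices follow a power law in experiments. The entries of those matrices are light-tailed, and whether Kesten's mechanism can act on the spectrum alone has been posed as an open problem. We show that it can, and that the two exponents coincide. We study a linear layer trained on Gaussian data whose covariance has finitely many outliers and an arbitrary well-conditioned bulk. As the dimension grows, the tail index of the iterates converges to a limit $\kappa$, which is finite exactly when there is an outlier. In that case the fraction of singular values above $x$ is $x^{-\kappa+o(1)}$ at every mean-square stable step size, while the empirical distribution of the entries of the error is Gaussian. For one outlier we also obtain the exact constant at all scales and a Poisson limit for the largest singular values.
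\end{abstract}

\section{Introduction}
SGD with a constant step size multiplies its current error by a random matrix at each iteration. The simplest model in which this happens to a weight \emph{matrix} is the problem of minimizing $\frac12\E\|Wx-y\|^2$ over $W\in\R^{m\times d}$. With step size $\eta$ and fresh batches of size $b$, the iteration is
\begin{equation}\label{eq:sgd}
W_{t+1}=W_t-\frac{\eta}{b}\sum_{i=1}^b(W_tx_{t,i}-y_{t,i})x_{t,i}^\top .
\end{equation}
Each row of $W_t$ follows an affine random recursion. G\"urb\"uzbalaban, \c Sim\c sekli and Zhu \cite{GSZ} and Hodgkinson and Mahoney \cite{HM} observed that Kesten's theory \cite{Kesten} applies to it; see also \cite{DM}. Even for Gaussian data, a linear functional of a row of the stationary iterate $W_\infty$ exceeds $x$ with probability of order $x^{-\kappa_d}$. The index $\kappa_d$ depends on $\eta$, $b$ and the input covariance.

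The second power law concerns a single trained matrix. Martin and Mahoney \cite{MM} found that the empirical distribution of the singular values of trained layers has a power tail, which becomes heavier as the batch size decreases. The first law does not obviously explain the second. It describes rare events across runs, and it concerns the entries, which in trained networks are not heavy-tailed.

Hodgkinson and Mahoney \cite{HM} left the passage from the law of the weights to their spectrum as an open problem. Hodgkinson, Wang and Mahoney \cite[Section 2]{HWM} count the light tails of the entries as evidence against the Kesten mechanism in its known form. They ask how \cite{GSZ,HM} can be extended to the spectrum so as to give heavy tails in the eigenvalues but not in the entries, and they suggest free probability as a tool.

We answer this question for the Gaussian least squares model of \cite{GSZ}, with many outputs. Suppose that $k\ge1$ principal components of the input each carry a fixed share of its variance. We prove that
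\begin{equation}\label{eq:main}
\kappa_d\to\kappa\in(2,\infty),\qquad
\frac1d\,\#\{\text{singular values of }W_\infty\text{ above }x\}=x^{-\kappa+o(1)},
\end{equation}
and that the histogram of the entries of $W_\infty-W^*$ is Gaussian, where $W^*$ is the minimizer. No power law is present in the data, in its covariance spectrum or in $W^*$. If $k=0$, then $\kappa_d\to\infty$ and the spectral tail is lighter than every power, so the two indices agree in this case too.

\paragraph*{Related literature on heavy-tailed weight spectra}
The closest results are those of \cite{GSZ,HM,DM}, which treat the law of a vector in fixed dimension. Work on spectra falls into three groups.
\begin{itemize}
\item Matrices with independent heavy-tailed entries have heavy-tailed spectra and Poisson extremes \cite{BG,ABP}. The ensembles of \cite{HWM} do not need heavy-tailed entries, but they come from a modeling ansatz and are not derived from the SGD recursion.
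\item Among dynamical studies, \cite{Olsen} analyzes a diffusion model with isotropic noise, and \cite{Liu} treats full-batch Adam within a closed state evolution. The paper \cite{Koth} analyzes the spike created by one large step and studies the later heavy tail experimentally.
\item Matrix Kesten recursions with rotation invariant or free coefficients are studied in \cite{GBL,BKS}. The power law of \cite{BKS} appears at a critical normalization, whereas \eqref{eq:main} holds throughout the stable range of step sizes.
\end{itemize}

\paragraph*{Technique overview}
Given the inputs, $W_\infty$ is Gaussian, with row covariance proportional to a matrix perpetuity $G$. We write $G-\E G$ as a matrix martingale with increments of bounded rank. As is classical for heavy-tailed sums \cite{Resnick}, we treat small and large increments separately. The small ones are controlled by the noncommutative Burkholder inequality \cite{JX}. The large ones come in short bursts. We show that distinct bursts occupy almost orthogonal directions, so that each produces its own eigenvalues. We measure a burst by splitting it at a first passage time, a device from random walks in random environments \cite{KKS}; related computations of tail constants appear in \cite{ESZ,BDMZ}.

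Section~\ref{sec:pre} states the assumptions. Sections~\ref{sec:gen} and~\ref{sec:one} give the results for general $k$ and for $k=1$, and Section~\ref{sec:app} draws consequences. The proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:con} concludes.

\paragraph*{Notations}
For a matrix $T$, $\|T\|$ is the operator norm and $\|T\|_p$ is the Schatten norm. Thus $\|T\|_1$ is the trace norm and $\|T\|_2$ is the Frobenius norm. For random $T$ we put $\|T\|_{L^p}=(\E\|T\|_2^p)^{1/p}$ and $\nn{T}_p=(\E\|T\|_p^p)^{1/p}$. The number of singular values of $T$ larger than $x$ is $N(T,x)$. Weyl's inequality reads
\begin{equation}\label{eq:weyl}
N(T+T',x+x')\le N(T,x)+N(T',x').
\end{equation}
Constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line and may depend on moment exponents, but not on $d$. Limits are taken as $d\to\infty$, and estimates are asserted for large $d$.

\section{Preliminaries}\label{sec:pre}
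We first recall the index used in \cite{GSZ}.

\begin{defn}[Tail index]
Let $S$ be positive definite. Let $X_0,X_1,\dots$ be independent matrices with $b$ independent $\mathcal N(0,S)$ columns, and put $M_t=I-X_tX_t^\top$. Define
\[
\varphi_S(q)=\lim_{r\to\infty}\big(\E\|M_0\cdots M_{r-1}\|^q\big)^{1/r},\qquad
\kappa(S)=\sup\{q\ge0:\varphi_S(q)<1\}.
\]
\end{defn}

\begin{assumption}[Gaussian data]\label{a1}
The samples are independent, with $x\sim\mathcal N(0,\Sigma)$ and $y=W^*x+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I_m/m)$ is independent of $x$. The parameters $\eta,\sigma>0$ and $b\ge1$ are fixed, $cd\le m\le Cd$, and $\|W^*\|\le C$.
\end{assumption}

\begin{assumption}[Outliers and bulk]\label{a2}
For a fixed $k\ge0$, the eigenvalues $\lambda_1,\dots,\lambda_k>0$ of $\Sigma$ do not depend on $d$. The remaining eigenvalues lie in $[c/d,C/d]$.
\end{assumption}

\begin{assumption}[Stability]\label{a3}
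The numbers $\mu_i=\eta\lambda_i/b$ satisfy $(b+1)\mu_i<2$, and
\[
\rho:=\sum_{i=1}^d\frac{\mu_i}{2-(b+1)\mu_i}\le1-c.
\]
\end{assumption}

Assumption~\ref{a2} describes a factor model, scaled so that $\E\|x\|^2$ is of order one. Assumption~\ref{a3} is the classical mean-square stability condition (see \cite{FW} for $b=1$), imposed uniformly in $d$.

We choose coordinates in which $S:=\eta\Sigma/b=\diag(S_0,S_1)$ is diagonal, with $S_0=\diag(\mu_1,\dots,\mu_k)$. The tail index of the iterates is $\kappa_d=\kappa(S)$. We put $\kappa=\kappa(S_0)$, with $\kappa=\infty$ if $k=0$. By the Gaussian fourth moment formula, for symmetric $\Theta$,
\begin{equation}\label{eq:T}
\T\Theta:=\E[M_0\Theta M_0]=\Theta-b(S\Theta+\Theta S)+b(b+1)S\Theta S+b\tr(S\Theta)S .
\end{equation}
We will use the deterministic quantities
\[
P=\frac{(2I-(b+1)S)^{-1}}{1-\rho}=\diag(P_0,P_1),\qquad
\omega=1+\tr(P_1S_1),\qquad
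\bar f_t=\tr\T^t\big(\diag(0,S_1)\big).
\]

\section{General covariance}\label{sec:gen}
Under these assumptions \eqref{eq:sgd} has a unique stationary law (Lemma~\ref{lem:rep}). Let $W_\infty$ have this law.

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $x=x_d\to\infty$.
\begin{itemize}
\item[(a)] We have $\kappa_d\to\kappa\in(2,\infty]$, and $\kappa<\infty$ if and only if $k\ge1$.
\item[(b)] If $k\ge1$ and $x\le d^{1/\kappa-\epsilon_0}$ for some $\epsilon_0>0$, then
\[
\frac{\log\big(N(W_\infty,x)/d\big)}{\log x}\to-\kappa\quad\text{in probability}.
\]
\item[(c)] If $k=0$, then $x^qN(W_\infty,x)/d\to0$ in probability for every $q$.
\end{itemize}
\end{theorem}

The level $x_d$ may grow arbitrarily slowly. By a diagonal argument, (b) therefore implies that for every $\epsilon>0$,
\[
\lim_{x\to\infty}\liminf_{d\to\infty}\PP\big(x^{-\kappa-\epsilon}\le N(W_\infty,x)/d\le x^{-\kappa+\epsilon}\big)=1 .
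\]
So $k$ outliers in the data place a positive fraction of all singular values in the tail. The entries show no such tail.

\begin{proposition}\label{prop:entries}
Under Assumptions~\ref{a1}--\ref{a3}, for any deterministic orthogonal matrices $O$ and $O'$, the empirical distribution of the $md$ entries of
\[
\sqrt{\frac{2bm(1-\rho)}{\eta\sigma^2}}\;O(W_\infty-W^*)O'
\]
converges weakly in probability to $\mathcal N(0,1)$.
\end{proposition}

If $\|W^*\|_2^2=o(d)$, the same conclusion holds for the entries of $W_\infty$ itself. By the coupling in Lemma~\ref{lem:rep}, all our results also hold for $W_t$ when $\|W_0\|\le C$ and $t\ge d\log^2d$.

\section{One outlier}\label{sec:one}
For $k=1$ we determine the tail exactly. Let $Q,Q_0,Q_1,\dots$ be independent copies of $\mu_1\chi_b^2$, and put $A=1-Q$ and $A_t=1-Q_t$. Then $\kappa$ is the positive root of $\E|A|^\kappa=1$. Define
\[
Y_\infty=\sum_{t\ge0}A_0^2\cdots A_{t-1}^2Q_t,\qquad
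\bar\psi=\E\big[(Q+A^2Y_\infty)^{\kappa/2}-(A^2Y_\infty)^{\kappa/2}\big],
\]
\[
c_*=\frac{\bar\psi^{\,2}}{\kappa\,\E[|A|^\kappa\log|A|]},\qquad
L_d=c_*\Big(\frac{\eta\sigma^2\omega}{b}\Big)^{\kappa/2}\sum_{t\ge0}\bar f_t^{\,\kappa/2}.
\]

\begin{theorem}\label{thm:one}
Let Assumptions~\ref{a1}--\ref{a3} hold with $k=1$. Then $cd\le L_d\le Cd$, and the following hold.
\begin{itemize}
\item[(a)] If $x=x_d\to\infty$ and $x=o(d^{1/\kappa})$, then $N(W_\infty,x)/(L_dx^{-\kappa})\to1$ in probability.
\item[(b)] The point process of singular values of $L_d^{-1/\kappa}W_\infty$ converges in law on $(0,\infty]$ to a Poisson process with intensity $\kappa z^{-\kappa-1}dz$. In particular, $\PP(\|W_\infty\|\le zL_d^{1/\kappa})\to\exp(-z^{-\kappa})$ for $z>0$.
\end{itemize}
\end{theorem}

Thus one power law, with one constant, describes the spectrum from large constant levels up to the largest singular value. The limit in (b) has the form known for independent heavy-tailed entries \cite{ABP}, although the histogram of the entries here is Gaussian.

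\section{Applications}\label{sec:app}
\subsection{Spiked Covariance}
When the bulk is flat, the sum in $L_d$ can be evaluated.

\begin{corollary}\label{cor:flat}
In Theorem~\ref{thm:one}, suppose $\mu_2=\dots=\mu_d=\mu/(d-1)$ with $\mu$ fixed. Put $\rho_\infty=\mu_1/(2-(b+1)\mu_1)+\mu/2$ and $\omega_\infty=1+\mu/(2(1-\rho_\infty))$. Then
\[
\frac{L_d}{d}\to\frac{c_*\,\omega_\infty}{\kappa b\mu}\Big(\frac{\eta\sigma^2\omega_\infty\mu}{b}\Big)^{\kappa/2}.
\]
\end{corollary}

\subsection{Step Size and Batch Size}
Experiments usually report the exponent of the eigenvalue density of $W^\top W$. A singular value tail $x^{-\kappa}$ corresponds to the exponent $1+\kappa/2$. For $k=1$, the index is determined by
\[
\E\big|1-\eta\lambda_1\chi_b^2/b\big|^\kappa=1 .
\]
It decreases in $\eta$ and increases in $b$, by \cite[Theorem 4]{GSZ} in dimension one. The dependence on $b$ has the direction observed in \cite{MM}.

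Every exponent in $(2,\infty)$ occurs. Indeed, for a prescribed $\kappa>2$, the expectation above is below one for small $\eta$. It is above one at $\eta\lambda_1=2b/(b+2)$, where $\E A^2=1$. It therefore equals one at some intermediate $\eta$, and Assumption~\ref{a3} holds there if the bulk has small enough trace.

By Lemma~\ref{lem:rep}, the stationary excess risk is $\E\|(W_\infty-W^*)x\|^2=\sigma^2\rho/(1-\rho)$, and the law of $W_\infty-W^*$ does not depend on $W^*$. Increasing $\eta$ thus makes the spectrum heavier and the risk larger. A power-law spectrum is not by itself evidence of learned structure.

\section{Proofs}\label{sec:proof}
Throughout, $\alpha=\kappa/2$, the matrices $X_t$ and $M_t$ are built from $S$, and $\F_t=\sigma(X_0,\dots,X_{t-1})$. Let $Z_t$ be the first $k$ rows of $X_t$ and $U_t$ the remaining rows. Put
\[
A_t=I_k-Z_tZ_t^\top,\qquad \Pi_{j,t}=A_j\cdots A_{t-1},\qquad
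\Phi_t=M_0\cdots M_{t-1}=[w_t,B_t],\qquad R_t=\Phi_tX_t,
\]
where $w_t$ has $k$ columns. Then
\begin{equation}\label{eq:rec}
R_t=w_tZ_t+B_tU_t,\qquad w_{t+1}=w_tA_t-B_tU_tZ_t^\top,\qquad B_{t+1}=B_t-R_tU_t^\top .
\end{equation}
We also write
\[
\Psi_t=\Phi_tP\Phi_t^\top,\qquad K_t=\Phi_tS\Phi_t^\top,\qquad e_t=\tr K_t,\qquad
\Lambda_t=B_tS_1B_t^\top,\qquad f_t=\tr\Lambda_t .
\]
Note that $\E f_t=\bar f_t$ and $c\|w_t\|_2^2\le e_t\le C\|w_t\|_2^2+f_t$.

\subsection{Proof Sketch for Theorems~\ref{thm:gen} and~\ref{thm:one}}
\paragraph*{Step 1: Intuition}
In \eqref{eq:rec}, $B_t$ evolves over about $d$ steps, whereas $w_t$ is a Kesten recursion with short memory. Before $B_t$ decays, $w_t$ makes about $dx^{-\kappa}$ excursions above level $x$, each in a new random direction. An event that is rare at a fixed time is thus recorded many times in the single matrix $G=\sum_tR_tR_t^\top$.

\paragraph*{Step 2: Approximation}
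We cut time into blocks and attach to each block a $k\times k$ matrix that measures its excursion. These matrices are independent. Proposition~\ref{prop:red} shows that their eigenvalues, suitably weighted, account for the large eigenvalues of $G$. It remains to count them.

\subsection{Auxiliary Lemmas}
\begin{lemma}[Theorems 5.1 and 6.1 in \cite{JX}]\label{lem:JX}
Let $\Delta_t$ be symmetric random matrices, with $\Delta_t$ measurable for $\F_{t+1}$ and $\E[\Delta_t|\F_t]=0$. For $p>1$ there is a constant $C_p$, independent of the dimension, such that
\[
\nn{\textstyle\sum_t\Delta_t}_p\le C_p\Big(\sum_t\nn{\Delta_t}_p^p\Big)^{1/p}
+C_p\one_{\{p>2\}}\nn{\textstyle\sum_t\E[\Delta_t^2|\F_t]}_{p/2}^{1/2}.
\]
\end{lemma}

\begin{lemma}[\cite{Kesten}; Theorem 4.1 in \cite{Goldie}]\label{lem:KG}
Let $\xi,Q>0$ be random variables with $\E\xi^\alpha=1$, $\E\xi^\alpha\log^+\xi<\infty$, $\E Q^\alpha<\infty$ and $\log\xi$ nonarithmetic. The solution of $Y\overset d=Q+\xi Y$, with $Y$ independent of $(\xi,Q)$, satisfies
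\[
\lim_{z\to\infty}z^\alpha\PP(Y>z)=\frac{\E[(Q+\xi Y)^\alpha-(\xi Y)^\alpha]}{\alpha\,\E[\xi^\alpha\log\xi]}\in(0,\infty).
\]
\end{lemma}

\begin{lemma}\label{lem:rep}
Put $G=\sum_{t\ge0}R_tR_t^\top$ and $\Delta_t=R_tR_t^\top+\Psi_{t+1}-\Psi_t$. Then $\E[\Delta_t|\F_t]=0$, $G=P+\sum_t\Delta_t$ and $\E G=P$. The stationary law of \eqref{eq:sgd} is unique, and
\begin{equation}\label{eq:rep}
W_\infty\overset d=W^*+\sqrt{\eta\sigma^2/(bm)}\;\Gamma G^{1/2},
\end{equation}
where $\Gamma$ is an $m\times d$ standard Gaussian matrix independent of $G$. Two copies of \eqref{eq:sgd} driven by the same data satisfy $\E\|W_t-W_t'\|_2^2\le C\exp(-ct/d)\,\E\|W_0-W_0'\|_2^2$.
\end{lemma}
\begin{proof}
We have $I/2\preceq P\preceq CI$ and $1+\tr(SP)=1/(1-\rho)$. Hence \eqref{eq:T} gives $\T P=P-bS\preceq(1-c/d)P$. It follows that $\E[\Delta_t|\F_t]=\Phi_t(bS+\T P-P)\Phi_t^\top=0$ and $\E\Psi_t=\T^tP\preceq\exp(-ct/d)P$. The claims about $G$ follow by telescoping.

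The difference of two copies is $(W_0-W_0')\Phi_t$, which gives the coupling bound and uniqueness. Finally, start from $W_0=W^*$. Given the inputs, the rows of $W_n-W^*$ are independent centered Gaussian vectors with covariance
\[
\frac{\eta\sigma^2}{bm}\sum_{t<n}M_{n-1}\cdots M_{t+1}X_tX_t^\top M_{t+1}\cdots M_{n-1}.
\]
Reverse the order of the batches and let $n\to\infty$ to obtain \eqref{eq:rep}.
\end{proof}

From now on we take \eqref{eq:rep} as an equality.

\begin{lemma}\label{lem:index}
We have $2<\kappa_d\le\kappa$. If $k\ge1$, then $\kappa<\infty$ and $\E\|\Pi_{0,r}\|^\kappa\ge1$ for all $r$. Moreover, $\|\Pi_{0,r}\|_{L^q}\le C\theta^r$ for each $1\le q<\kappa$.
\end{lemma}
\begin{proof}
For a unit vector $v$ we have $\|v^\top M_0\|\ge\|X_0^\top v\|^2-1$. Hence $\pi:=\inf_v\PP(\|v^\top M_0\|\ge2)>0$, and $\varphi_S(q)\ge\pi2^q$. The function $\log\varphi_S$ is therefore finite. It is convex, vanishes at $0$ and tends to infinity. Since $\E\Psi_t$ decays exponentially, $\varphi_S(2)<1$. So $2<\kappa_d<\infty$, with $\varphi_S<1$ on $(0,\kappa_d)$ and $\varphi_S(\kappa_d)=1$.

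The upper left block of $\E[\Phi_r|Z_0,\dots,Z_{r-1}]$ is $\Pi_{0,r}$. By Jensen's inequality, $\varphi_{S_0}(q)\le\varphi_S(q)$ for $q\ge1$, so $\kappa\ge\kappa_d$. The first paragraph now applies to $S_0$ as well. By submultiplicativity, $\E\|\Pi_{0,r}\|^\kappa\ge\varphi_{S_0}(\kappa)^r=1$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $D$ be a deterministic matrix with $d$ columns, and put $K=DSD^\top$ and $e=\tr K$. Let $\Theta$ be diagonal with $\|\Theta\|\le C$. Both $T=DX_0X_0^\top D^\top$ and $T=D(M_0\Theta M_0-\Theta)D^\top$ satisfy
\[
\E\|T\|_1^r\le C_re^r\quad(r\ge1),\qquad \E T^2\preceq CeK.
\]
\end{lemma}
\begin{proof}
Put $R=DX_0$ and $R'=D\Theta X_0$. The two matrices are $RR^\top$ and $R(X_0^\top\Theta X_0)R^\top-RR'^\top-R'R^\top$. Moments of Gaussian norms are comparable, $\Theta S\Theta\preceq CS$ and $\tr S\le C$. So in every $L^r$, the matrices $R,R'$ have norm $O(\sqrt e)$, and $X_0$ has norm $O(1)$. For a fixed vector $v$, the vectors $R^\top v$ and $R'^\top v$ have norm $O((v^\top Kv)^{1/2})$. H\"older's inequality gives the bound on $\|T\|_1$ and $\E\|Tv\|^2\le Ce\,v^\top Kv$.
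\end{proof}

\begin{lemma}\label{lem:lyap}
Let $1<p<\alpha$, and let $D$ be deterministic with $d$ columns, the first $k$ of which form $D_0$. Then
\begin{align}
\E\|D\Phi_t\|_2^{2p}&\le C\exp(-ct/d)\|D\|_2^{2p},\label{eq:l1}\\
\E\big(\tr DK_tD^\top\big)^p&\le C\theta^t\|D_0\|_2^{2p}+Cd^{-p}\exp(-ct/d)\|D\|_2^{2p}.\label{eq:l2}
\end{align}
In particular, $\E e_t^p\le C\exp(-ct/d)$ and $\|B_t-B_s\|_{L^{2p}}\le C|t-s|$.
\end{lemma}
\begin{proof}
Write $D=[w,B]$ and $DM_0=[w',B']$. Put $\mathcal Q=\mathcal Q(D)=\tr DPD^\top$, $e=\tr DSD^\top$ and $f=\tr BS_1B^\top$. The increment $\xi=\mathcal Q(DM_0)-\mathcal Q$ has mean $-be$, and all its $L^r$ norms are $O(e)$ by Lemma~\ref{lem:step}. We use the elementary inequality
\[
(\mathcal Q+\xi)^p\le\mathcal Q^p+p\mathcal Q^{p-1}\xi+C|\xi|^p+C\one_{\{p>2\}}\mathcal Q^{p-2}\xi^2 .
\]
For $p>2$, Young's inequality gives $\mathcal Q^{p-2}e^2\le\epsilon\mathcal Q^{p-1}e+C_\epsilon e^p$. Since $pb>1$, we obtain
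\begin{equation}\label{eq:d1}
\E\,\mathcal Q(DM_0)^p\le\mathcal Q^p-\mathcal Q^{p-1}e+Ce^p.
\end{equation}

Choose $\theta<1$ with $\theta^{2p}>\varphi_{S_0}(2p)$, and define $|w|_*=\sum_{r\ge0}\theta^{-r}\|w\Pi_{0,r}\|_{L^{2p}}$. (If $k=0$, set $|w|_*=0$.) This norm is equivalent to $\|w\|_2$, uniformly in the number of rows. By Minkowski's inequality, $|wA_0|_*$ has $L^{2p}$ norm at most $\theta|w|_*$. Since $w'=wA_0-BU_0Z_0^\top$, the $L^{2p}$ norm of $|w'|_*$ is at most $\theta|w|_*+C\sqrt f$. By convexity,
\begin{equation}\label{eq:d2}
\E|w'|_*^{2p}\le\theta|w|_*^{2p}+Cf^p .
\end{equation}

We have $e\le C|w|_*^2+f$. Also $f\le\min(e,C\mathcal Q/d)$, so $f^p\le Cd^{1-p}\mathcal Q^{p-1}e$. Put $F(D)=\mathcal Q^p+C_1|w|_*^{2p}$ with $C_1$ large. For large $d$, \eqref{eq:d1} and \eqref{eq:d2} give
\[
\E F(DM_0)\le F(D)-\tfrac12\mathcal Q^{p-1}e\le(1-c/d)F(D),
\]
because $e\ge c\mathcal Q/d$ and $F(D)$ is comparable to $\|D\|_2^{2p}$. Iterating proves \eqref{eq:l1}. Iterating \eqref{eq:d2}, with $f\le C\mathcal Q/d$, then proves \eqref{eq:l2}. For the last claims take $D=I$ and use \eqref{eq:rec}.
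\end{proof}

\begin{lemma}\label{lem:schatten}
Let $1<p<\alpha$.
\begin{itemize}
\item[(a)] $\nn{G}_p^p\le Cd$ and $\sup_t\nn{\Psi_t}_p^p\le Cd$.
\item[(b)] If $p<p'<2p$, $y\ge1$, and $\chi_t\in\{0,1\}$ is $\F_t$-measurable, then $\nn{\sum_t\chi_t\one_{\{e_t\le y\}}\Delta_t}_{p'}^{p'}\le Cd\,y^{p'-p}$.
\end{itemize}
\end{lemma}
\begin{proof}
By Fatou's lemma it suffices to consider sums over $t<n$. Put $\mathcal K=\sum_{t<n}K_t$. Suppose $p\le p'<2p$ and $p'>2$, and set
\[
\gamma=\frac{1-2/p'}{1-1/p}\in(0,1),\qquad q=\frac{2-\gamma}{1-\gamma}.
\]
Let $D\succeq0$ be random with $\nn{D}_{p'/(p'-2)}=1$, so that $\nn{D^{1/\gamma}}_{p/(p-1)}=1$. Jensen's inequality in an eigenbasis of $D$ gives $\tr(DK_t)\le\big(\tr D^{1/\gamma}K_t\big)^\gamma e_t^{1-\gamma}$. By H\"older's inequality,
\[
\sum_t\E\big[e_t\one_{\{e_t\le y\}}\tr DK_t\big]
\le\big(\E\tr D^{1/\gamma}\mathcal K\big)^\gamma\Big(\sum_t\E[e_t^q;e_t\le y]\Big)^{1-\gamma}.
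\]
Here $(q-p)(1-\gamma)=2(p'-p)/p'$, and $\sum_t\E e_t^p\le Cd$. Taking the supremum over $D$ yields
\begin{equation}\label{eq:dual}
\nn{\textstyle\sum_te_t\one_{\{e_t\le y\}}K_t}_{p'/2}\le C\nn{\mathcal K}_p^\gamma\,d^{1-\gamma}\,y^{2(p'-p)/p'}.
\end{equation}
When $p'=p$ this also holds without the truncation.

The matrices $\Delta_t^\circ=bK_t+\Psi_{t+1}-\Psi_t$ are martingale differences, and $b\mathcal K+\Psi_n=P+\sum_{t<n}\Delta_t^\circ$. By Lemma~\ref{lem:step} and $K_t^2\preceq e_tK_t$, both $T=\Delta_t$ and $T=\Delta_t^\circ$ satisfy
\[
\E[\|T\|_1^r|\F_t]\le Ce_t^r,\qquad \E[T^2|\F_t]\preceq Ce_tK_t .
\]
Lemma~\ref{lem:JX} and \eqref{eq:dual} with $p'=p$ give
\[
\nn{b\mathcal K+\Psi_n}_p\le Cd^{1/p}+C\one_{\{p>2\}}\nn{\mathcal K}_p^{\gamma/2}d^{(1-\gamma)/2}.
\]
In general $\gamma/p+1-\gamma=2/p'$. So for $p>2$ the finite number $z=d^{-1/p}\nn{\mathcal K}_p$ satisfies $z\le C+Cz^{\gamma/2}$, and hence $z\le C$. For $p\le2$ this bound is immediate. Thus $\nn{\mathcal K}_p+\nn{\Psi_n}_p\le Cd^{1/p}$.

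The right side of \eqref{eq:dual} is now at most $C(dy^{p'-p})^{2/p'}$. Also $\sum_t\E[e_t^{p'};e_t\le y]\le Cdy^{p'-p}$. Applying Lemma~\ref{lem:JX} to $\Delta_t$ and to $\chi_t\one_{\{e_t\le y\}}\Delta_t$ proves the remaining claims.
\end{proof}

\begin{lemma}\label{lem:f}
We have $c\exp(-Ct/d)\le\bar f_t\le C\exp(-ct/d)$ and $|\bar f_t^{1/2}-\bar f_s^{1/2}|\le C|t-s|d^{-1/2}$. For $1<p<\alpha$,
\[
\|f_t-\bar f_t\|_{L^p}\le Cd^{1/(p\wedge2)-1},\qquad \nn{\Lambda_t}_p\le Cd^{1/p-1}.
\]
\end{lemma}
\begin{proof}
Since $\E\Phi_t=(I-bS)^t$, Jensen's inequality gives $\bar f_t\ge\sum_{i>k}\mu_i(1-b\mu_i)^{2t}$. The other bounds on $\bar f_t=\|B_tS_1^{1/2}\|_{L^2}^2$ follow from Lemma~\ref{lem:lyap}. The bound on $\Lambda_t\preceq(C/d)\Psi_t$ follows from Lemma~\ref{lem:schatten}.

The matrices $\Theta_r=\T^r(\diag(0,S_1))$ are diagonal. They satisfy $0\preceq\Theta_r\preceq(C/d)P$, because $\T$ preserves order and $\T P\preceq P$. We have $\E[f_t|\F_j]=\tr\Phi_j\Theta_{t-j}\Phi_j^\top$. The $j$th increment of this martingale is the conditionally centered version of $\tr\Phi_j(M_j\Theta M_j-\Theta)\Phi_j^\top$, with $\Theta=\Theta_{t-j-1}$. By Lemmas~\ref{lem:step} and~\ref{lem:lyap}, its $L^p$ norm is at most $Cd^{-1}\exp(-cj/d)$. By the scalar Burkholder inequality, $\|f_t-\bar f_t\|_{L^p}$ is at most a constant times the $\ell^{p\wedge2}$ norm of these bounds.
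\end{proof}

\begin{lemma}\label{lem:transfer}
Let $x\to\infty$, $u=bx^2/(\eta\sigma^2)$ and $\epsilon\in(0,1)$. With probability tending to one,
\[
N(G,(1+\epsilon)u)\le N(W_\infty,x)\le N(G,(1-\epsilon)u).
\]
\end{lemma}
\begin{proof}
The nonzero singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+z$ of $\sqrt m$ with probability at least $1-2\exp(-z^2/2)$ \cite[Theorem II.13]{DS}. The eigenvalues of $G$ above $\sqrt u$ number at most $\tr G/\sqrt u=o_\PP(d)$. On their eigenspace, all singular values of $\Gamma/\sqrt m$ are therefore $1+o_\PP(1)$. The rest of \eqref{eq:rep}, including $W^*$, has operator norm $O_\PP(u^{1/4})=o_\PP(x)$. Now apply \eqref{eq:weyl}.
\end{proof}

\subsection{Reduction to Independent Blocks}
Let $k\ge1$, and let $u=u_d\to\infty$ with $u^\alpha=O(d)$. Fix $\bar p\in(1,\alpha\wedge2)$ and put
\[
\zeta=1-\frac1{\bar p},\quad \beta=\frac{\zeta}{32\alpha^2},\quad \ell=\lceil u^{\zeta/4}\rceil,\quad
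y=u^{1-\beta},\quad y_0=u^{1-2\beta},\quad n=\ell\Big\lceil\frac{d\log^2u}{\ell}\Big\rceil .
\]
Note that $\zeta<1/2$, $y_0\ge\sqrt u$ and $\ell^4\le Cd^\zeta$. Partition $[0,n)$ into blocks $\mathcal I=[s,s+\ell)$. For $t\in\mathcal I$ define
\[
V_t=\sum_{j=s}^{t-1}\Pi_{j+1,t}^\top Z_jZ_j^\top\Pi_{j+1,t},\qquad
\tau=\min\{t\in\mathcal I:\tr V_t>y_0\},
\]
with $\min\emptyset=\infty$. Call the block \emph{active} if $\tau<\infty$. In that case put $J=[\tau,s+\ell)$ and
\[
Y=\sum_{t\in J}\Pi_{\tau,t}Z_tZ_t^\top\Pi_{\tau,t}^\top,\qquad H_s=V_\tau^{1/2}YV_\tau^{1/2}.
\]
Otherwise put $J=\emptyset$ and $H_s=0$. The matrix $H_s$ depends only on $Z_{\mathcal I}=(Z_t)_{t\in\mathcal I}$, so these matrices are independent and identically distributed. Let
\[
\widetilde N(v)=\sum_sN(\omega\bar f_sH_s,v).
\]

\begin{proposition}\label{prop:red}
There are $\delta>0$ and an integer-valued random variable $\mathcal E\ge0$, with $\E\mathcal E\le du^{-\alpha-\delta}$, such that with probability tending to one,
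\[
\widetilde N(v+u^{1-\delta})-\mathcal E\le N(G,v)\le\widetilde N(v-u^{1-\delta})+\mathcal E\qquad\text{for all }v>u^{1-\delta}.
\]
\end{proposition}

\begin{proof}
Write $a\lesssim a'$ if $a\le C_\epsilon u^\epsilon a'$ for every $\epsilon>0$. Below, $p\in[\bar p,\alpha)$ is arbitrary, and bounds with $\lesssim$ are obtained by taking $p$ close to $\alpha$. We write $O(u^{-\infty})$ for a quantity smaller than every negative power of $u$.

By Lemma~\ref{lem:index}, $\|\tr V_t\|_{L^p}\le C$ and $\E[\tr Y|\F_\tau]\le C$. Put $\nu=\ell y_0^{1-\alpha}$. Markov's inequality, summed over $t\in\mathcal I$, gives
\begin{equation}\label{eq:act}
\PP(\tau<\infty)\lesssim\nu/y_0,\qquad
\PP(\tau<\infty)^{1-1/\alpha}\lesssim\nu\ell^{-1/\alpha},\qquad
\E[\tr V_\tau;\tau<\infty]\lesssim\nu .
\end{equation}
Since $V_{t+1}=A_tV_tA_t+Z_tZ_t^\top$, we have $\tr V_\tau\le y_0\max_{t\in\mathcal I}(\|A_t\|^2+\|Z_t\|_2^2)$. All moments of $Z_t$ are finite. Hence, for fixed $a\ge0$ and $c>0$,
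\begin{equation}\label{eq:over}
\E[(\tr V_\tau)^a;\ \tau<\infty,\ \tr V_\tau>cy]=O(u^{-\infty}).
\end{equation}

Call a random matrix $T$ \emph{negligible} if $\E N(T,u^{1-\delta})\le du^{-\alpha-\delta}$ for some $\delta>0$. By \eqref{eq:weyl}, a sum of two negligible matrices is negligible. By Markov's inequality, $T$ is negligible if $\nn{T}_r^r\lesssim du^{r-\alpha-\delta'}$ for some $r\ge1$ and $\delta'>0$. Our parameters satisfy $(n/\ell)\nu\ell^{-1/(2\alpha)}\lesssim du^{1-\alpha-\zeta/(16\alpha)}$. Taking $r=1$ gives the following criterion for a sum over the blocks:
\begin{equation}\label{eq:crit}
\sup_s\E\|T_s\|_1\lesssim\nu\ell^{-1/(2\alpha)}\quad\Longrightarrow\quad\textstyle\sum_sT_s\text{ is negligible}.
\end{equation}

Within a block we compare $w_t$ with
\[
\hat w_t=-B_s\sum_{j=s}^{t-1}U_jZ_j^\top\Pi_{j+1,t}.
\]
Given $\F_s$ and $Z_{\mathcal I}$, this matrix is centered Gaussian with mean square norm $f_s\tr V_t$. By \eqref{eq:rec},
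\[
w_t-\hat w_t=w_s\Pi_{s,t}-\sum_{j=s}^{t-1}(B_j-B_s)U_jZ_j^\top\Pi_{j+1,t}.
\]
Lemmas~\ref{lem:index} and~\ref{lem:lyap} therefore give
\begin{equation}\label{eq:freeze}
\|w_t-\hat w_t\|_{L^{2p}}\le C(\theta^{t-s}+\ell d^{-1/2}),\qquad
\sum_{t\in\mathcal I}\E\|w_t-\hat w_t\|_2^{2p}\le C.
\end{equation}

\medskip\noindent\textbf{Step 1: Increments outside the intervals $J$.}
Let $\chi_t$ indicate that $t$ belongs to none of the intervals $J$. This variable is $\F_t$-measurable. We claim that $P+\sum_t\chi_t\Delta_t$ is negligible.

The matrix $P$ is negligible because $\|P\|\le C$. The terms with $e_t\le y$ have a negligible sum by Lemma~\ref{lem:schatten}(b) with $p'=\alpha+1/2$, which bounds its $p'$th moment by $\lesssim du^{p'-\alpha-\beta/2}$. The expected trace norm of each remaining term is at most $C\E[\chi_te_t;e_t>y]$. These bounds sum to $d\cdot O(u^{-\infty})$ over $t\ge n$.

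For $t\in\mathcal I$, write $\|\hat w_t\|_2^2=\xi f_s\tr V_t$, where all moments of $\xi$ are bounded conditionally on $\F_s$ and $Z_{\mathcal I}$. Then $e_t\le e_t'+e_t''$, with
\[
e_t'=C(1+\xi\tr V_t),\qquad
e_t''=C\big(|f_s-\bar f_s|\,\xi\tr V_t+\|w_t-\hat w_t\|_2^2+|f_t-\bar f_t|\big).
\]
Consequently $e_t\one_{\{e_t>y\}}\le2e_t'\one_{\{e_t'>y/2\}}+2e_t''\one_{\{e_t''>y/2\}}$. If $\chi_t=1$ then $\tr V_t\le y_0$, so $\E[\chi_te_t';e_t'>y/2]=O(u^{-\infty})$. By Lemma~\ref{lem:f} and \eqref{eq:freeze}, $\sum_{t\in\mathcal I}\E(e_t'')^p\le C(1+\ell d^{-\zeta})\le C$. Hence
\[
\sum_{t\in\mathcal I}\E[e_t'';e_t''>y/2]\lesssim y^{1-\alpha}\le\nu/\ell .
\]
The claim follows from \eqref{eq:crit}.

\medskip\noindent\textbf{Step 2: The contribution of an active block.}
Let $R_J$ and $U_J$ be the concatenations of the matrices $R_t$ and $U_t$ for $t\in J$. Since $B_{s+\ell}=B_\tau-R_JU_J^\top$, telescoping gives
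\begin{align}
\sum_{t\in J}\Delta_t={}&R_J(I+U_J^\top P_1U_J)R_J^\top-B_\tau P_1U_JR_J^\top-R_JU_J^\top P_1B_\tau^\top\notag\\
&+w_{s+\ell}P_0w_{s+\ell}^\top-w_\tau P_0w_\tau^\top.\label{eq:tel}
\end{align}
Put $\hat R_t=\hat w_\tau\Pi_{\tau,t}Z_t$, so that $\hat R_J\hat R_J^\top=\hat w_\tau Y\hat w_\tau^\top$. Write $\E_*[\,\cdot\,]=\E[\,\cdot\,;\tau<\infty]$. By \eqref{eq:act},
\begin{equation}\label{eq:b1}
\E_*\|\hat w_\tau\|_2^2+\E_*\|\hat R_J\|_2^2\lesssim\nu .
\end{equation}
H\"older's inequality, together with \eqref{eq:act}, \eqref{eq:freeze} and Lemmas~\ref{lem:lyap} and~\ref{lem:f}, gives
\begin{gather}
\E_*\|w_\tau-\hat w_\tau\|_2^2+\E_*\|w_{s+\ell}\|_2^2\le C\,\PP(\tau<\infty)^{1-1/p}\lesssim\nu\ell^{-1/\alpha},\label{eq:b2}\\
\E_*\max_{t\in\mathcal I}f_t\le C\,\PP(\tau<\infty)+C\ell^{1/p}d^{-\zeta}\,\PP(\tau<\infty)^{1-1/p}\lesssim\nu\ell^{-4}.\notag
\end{gather}
For $t\in J$ we have
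\[
R_t-\hat R_t=(w_\tau-\hat w_\tau)\Pi_{\tau,t}Z_t+B_tU_t-\sum_{j=s}^{t-1}\one_{\{\tau\le j\}}B_jU_jZ_j^\top\Pi_{j+1,t}Z_t .
\]
The terms of the last sum are orthogonal in $L^2$, with second moments at most $C\theta^{t-j}\E[f_j;\tau\le j]$. Also $\E[\|B_\tau P_1U_J\|_2^2|\F_\tau]\le C\ell f_\tau$. Therefore
\begin{equation}\label{eq:b3}
\E_*\|R_J-\hat R_J\|_2^2+\E_*\|B_\tau P_1U_J\|_2^2
\le C\,\E_*\|w_\tau-\hat w_\tau\|_2^2+C\ell\,\E_*\max_{t\in\mathcal I}f_t\lesssim\nu\ell^{-1/\alpha}.
\end{equation}
The entries of $U_{\mathcal I}^\top P_1U_{\mathcal I}-(\omega-1)I$ are centered Gaussian quadratic forms of variance $O(1/d)$. So this matrix has norm $O(\ell d^{-1/2})$ in every $L^r$. Moreover $\|R_{\mathcal I}\|_{L^{2p}}^2\le C\ell$. H\"older's inequality with $r$ large gives
\begin{equation}\label{eq:b4}
\E_*\big\|R_J\big(U_J^\top P_1U_J-(\omega-1)I\big)R_J^\top\big\|_1\lesssim\ell^2d^{-1/2}\nu\ell^{-1/\alpha}\lesssim\nu\ell^{-1/\alpha}.
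\end{equation}
Insert \eqref{eq:b1}--\eqref{eq:b4} into \eqref{eq:tel}, using $\|TT'\|_1\le\|T\|_2\|T'\|_2$ and the Cauchy--Schwarz inequality. We obtain
\[
\E_*\Big\|\sum_{t\in J}\Delta_t-\hat w_\tau(\omega Y-P_0)\hat w_\tau^\top\Big\|_1\lesssim\nu\ell^{-1/(2\alpha)}.
\]
By \eqref{eq:crit} and Step 1, $G$ differs by a negligible matrix from the sum of $\hat w_\tau(\omega Y-P_0)\hat w_\tau^\top$ over the active blocks.

\medskip\noindent\textbf{Step 3: Orthogonalization.}
In an active block, stack the matrices $-\one_{\{j<\tau\}}Z_j^\top\Pi_{j+1,\tau}$, $j\in\mathcal I$, into a $b\ell\times k$ matrix. It has a polar decomposition $OV_\tau^{1/2}$, where $O$ has orthonormal columns and depends only on $Z_{\mathcal I}$. Thus $\hat w_\tau=g_sV_\tau^{1/2}$, with $g_s=B_sU_{\mathcal I}O$. Given $\F_s$ and $Z_{\mathcal I}$, the $k$ columns of $g_s$ are independent $\mathcal N(0,\Lambda_s)$ vectors.

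Apply the Gram--Schmidt procedure to all these columns in temporal order, returning the zero vector if a residual vanishes. This replaces each $g_s$ by a matrix $o_s$. By \eqref{eq:act}, the total number $r$ of columns satisfies $\E r\lesssim dy_0^{-\alpha}$. Almost surely $\Phi_s$ is invertible, so $\Lambda_s$ has rank $d-k$. No residual therefore vanishes on the event $\{r\le d-k\}$, whose probability tends to one.

Let $v$ be a column of $g_s$, let $o$ be the corresponding column of $o_s$, and let $\mathcal P$ project onto the span of the earlier columns. Then
\[
\|v-\bar f_s^{1/2}o\|\le2\|\mathcal Pv\|+\big|\|v\|^2-\bar f_s\big|^{1/2}.
\]
The $\sigma$-field $\F_s$ is independent of $Z_{\mathcal I}$. The rank of $\mathcal P$ is at most $k$ plus the number of columns from earlier blocks. H\"older's inequality with exponents $1/\zeta$ and $\bar p$, and Lemma~\ref{lem:f}, give
\[
\E[\|\mathcal Pv\|^2|Z_{\mathcal I}]=\E[\tr\mathcal P\Lambda_s|Z_{\mathcal I}]\le(\E r+k)^\zeta\nn{\Lambda_s}_{\bar p}\lesssim y_0^{-\zeta}\lesssim\ell^{-2}.
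\]
Since $\bar p<2$, the same lemma gives
\[
\E\big[|\|v\|^2-\bar f_s|\ \big|\ Z_{\mathcal I}\big]\le\sqrt2\,\E\|\Lambda_s\|_2+\E|f_s-\bar f_s|\le Cd^{-\zeta}.
\]
Hence $\E[\|g_s-\bar f_s^{1/2}o_s\|_2^2|Z_{\mathcal I}]\lesssim\ell^{-2}$, while $\E[\|g_s\|_2^2|Z_{\mathcal I}]\le C$.

The matrix $H'=V_\tau^{1/2}(\omega Y-P_0)V_\tau^{1/2}$ depends only on $Z_{\mathcal I}$, and $\E_*\|H'\|\lesssim\nu$. It follows that
\[
\E_*\|g_sH'g_s^\top-\bar f_so_sH'o_s^\top\|_1\lesssim\nu/\ell ,
\]
so these differences have a negligible sum. The sum of the matrices $\bar f_so_sV_\tau^{1/2}P_0V_\tau^{1/2}o_s^\top$ is negligible as well. Indeed, their ranges are orthogonal and their norms are at most $C\tr V_\tau$, so \eqref{eq:over} applies.

We have shown that $G-T$ is negligible, where $T=\sum_s\omega\bar f_so_sH_so_s^\top$. On $\{r\le d-k\}$ we have $N(T,\cdot)=\widetilde N(\cdot)$. Take $\mathcal E=N(G-T,u^{1-\delta})$ and apply \eqref{eq:weyl}.
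\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}
For $1<p<\alpha$, \eqref{eq:l1} shows that $\varphi_S(2p)<1$ for large $d$. Hence $\liminf\kappa_d\ge\kappa$, and (a) follows from Lemma~\ref{lem:index}.

Lemma~\ref{lem:schatten}(a) gives $\E N(G,u)\le Cdu^{-p}$ for every $1<p<\alpha$. Together with Lemma~\ref{lem:transfer}, this proves (c) and the upper bound in (b).

For the lower bound, fix $\epsilon>0$. There are arbitrarily large $a$ for which some $r_0$ satisfies $\PP(\|\Pi_{0,r_0}\|>a)>a^{-\kappa-\epsilon}$. Otherwise the variables $\|\Pi_{0,r}\|^\kappa$ would be uniformly integrable. As they tend to zero in probability, this would contradict $\E\|\Pi_{0,r}\|^\kappa\ge1$.

For unit vectors $v,v'\in\R^k$, $v^\top A_0v'$ is a nonzero polynomial in $Z_0$, and so it is almost surely nonzero. By compactness there is $c_1>0$ such that $\PP(|v^\top A_0v'|>c_1)\ge1/2$ for all such $v,v'$. Take $v'$ to be a top left singular vector of $\Pi_{1,r_0+1}$, which is independent of $A_0$. If $a$ is large enough, then $c_1a>1$ and, for every unit $v$,
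\[
\PP\big(\|v^\top\Pi_{0,r_0+1}\|>c_1a\big)\ge\tfrac12a^{-\kappa-\epsilon}\ge(c_1a)^{-\kappa-2\epsilon}.
\]
Given a large $z$, apply this bound $i$ times in succession, where $i$ is the least integer with $(c_1a)^{2i}\ge z$. The first column of $Z_0$ has norm at least one with positive probability, and $\inf_v\PP(\|v^\top Z_0\|\ge1)>0$. So for $r=i(r_0+1)+1\le C\log z$,
\begin{equation}\label{eq:burst}
\PP\big(\|Z_0^\top\Pi_{1,r}\|^2>z,\ \|Z_0^\top\Pi_{1,r}Z_r\|^2>z\big)\ge cz^{-\alpha-\epsilon}.
\end{equation}

Now apply Proposition~\ref{prop:red} with $u=bx^2/(\eta\sigma^2)$. By Lemma~\ref{lem:f} we can take $z=Cu>y_0$ such that $\omega\bar f_sz\ge3u$ for all $s\le d$. In the first block, consider the multiples $j$ of $r+1$ with $j+r<\ell$. Intersect $\{\tau>j\}$ with the event in \eqref{eq:burst} shifted by $j$. The two events are independent, and the first has probability at least $1/2$ by \eqref{eq:act}.

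On this intersection $\tr V_{j+r}>y_0$, so $j<\tau\le j+r$. The intersections for different $j$ are therefore disjoint. Keeping one summand in each of $V_\tau$ and $Y$ shows that, on each of them,
\[
\|H_0\|\ge\|Z_j^\top\Pi_{j+1,j+r}Z_{j+r}\|^2>z .
\]
Hence $\PP(\|H_0\|>z)\ge c\ell u^{-\alpha-\epsilon}/\log u$. Thus $\widetilde N(3u)$ dominates a binomial variable with mean at least $du^{-\alpha-2\epsilon}$. For small $\epsilon$ this mean tends to infinity, because $x\le d^{1/\kappa-\epsilon_0}$, and it is of larger order than $\E\mathcal E$. By Proposition~\ref{prop:red} and Lemma~\ref{lem:transfer}, with probability tending to one,
\[
N(W_\infty,x)\ge N(G,2u)\ge\tfrac14du^{-\alpha-2\epsilon}.
\]
Since $\epsilon$ is arbitrarily small, (b) follows.\qed

\subsection{Proof of Proposition~\ref{prop:entries}}
Let $v_1,\dots,v_d$ be the columns of $O'$. Let $a_i$ be the squared norm of the first $k$ coordinates of $v_i$, so that $\sum_ia_i=k$. Fix $1<p<\alpha\wedge2$. Lemmas~\ref{lem:JX} and~\ref{lem:step}, and \eqref{eq:l2} with $D=v_i^\top$, give
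\[
\E|v_i^\top(G-P)v_i|^p\le C\sum_t\E(v_i^\top K_tv_i)^p\le C(a_i^p+d^{1-p}).
\]
Also $2(1-\rho)v_i^\top Pv_i=1+O(a_i+1/d)$. So the variables $\sigma_i^2=2(1-\rho)v_i^\top Gv_i$ satisfy $d^{-1}\sum_i\E|\sigma_i^2-1|\to0$.

Given $G$, column $i$ of the normalized matrix has $m$ independent $\mathcal N(0,\sigma_i^2)$ entries. The average of a bounded Lipschitz function over this column therefore differs in $L^1$ from its standard Gaussian mean by at most $C(m^{-1/2}+\E|\sigma_i^2-1|)$. Averaging over $i$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:one}}
Here $Q_t=\|Z_t\|^2$, $V_{t+1}=A_t^2V_t+Q_t$, and $H_0=V_\tau Y$ on $\{\tau<\infty\}$. Lemma~\ref{lem:KG} with $\xi=A^2$ gives $z^\alpha\PP(Y_\infty>z)\to c_0\in(0,\infty)$, where $c_0\bar\psi=c_*$. The bounds on $L_d$ then follow from Lemma~\ref{lem:f}. Let $x\to\infty$ with $x^\kappa=O(d)$, and put $u=bx^2/(\eta\sigma^2)$.

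We first compute the mean of $V_\tau^\alpha$ in the first block. Since $\E|A|^{2\alpha}=1$, the function $\psi(v)=\E(A^2v+Q)^\alpha-v^\alpha$ is continuous and satisfies $0\le\psi(v)\le C(1+v^{\alpha-1})$ and $\E\psi(Y_\infty)=\bar\psi$. For $\ell'<\ell$, optional stopping gives
\[
\E V_{\tau\wedge\ell'}^\alpha=\sum_{t<\ell'}\E[\psi(V_t);\tau>t].
\]
The variable $V_t$ has the law of the $t$th partial sum of $Y_\infty$. So the variables $\psi(V_t)$ are uniformly integrable, and $\E\psi(V_t)\to\bar\psi$ as $t\to\infty$. Moreover, $\PP(\tau<\infty)\to0$, and $\E[V_{\ell'}^\alpha;\tau>\ell']\le Cy_0^{\alpha-p}=o(\ell)$ for $p$ close to $\alpha$. Consequently,
\begin{equation}\label{eq:opt}
\E[V_\tau^\alpha;\tau\le\ell']=(1+o(1))\,\ell\bar\psi\qquad\text{whenever }\ell'/\ell\to1 .
\end{equation}

Next we show that, for fixed $0<c_1<C_1$,
\begin{equation}\label{eq:tail}
\PP(H_0>z)=(1+o(1))\,c_*\ell z^{-\alpha}\qquad\text{uniformly for }c_1u\le z\le C_1u,
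\end{equation}
and that the upper bound holds uniformly for all $z\ge c_1u$.

Given $\F_\tau$, the variable $Y$ is a partial sum of an independent copy of $Y_\infty$. On $\{V_\tau\le y\}$ we have $z/V_\tau\ge c_1u^\beta\to\infty$, so $\PP(H_0>z|\F_\tau)\le(c_0+o(1))(V_\tau/z)^\alpha$. On $\{V_\tau>y\}$ the same probability is at most $C(V_\tau/z)^\alpha$. The upper bound follows from \eqref{eq:over} and from \eqref{eq:opt} with $\ell'=\ell-1$.

For the lower bound, restrict to $V_\tau\le y$ and $\tau\le\ell'=\ell-\lceil\sqrt\ell\rceil$. The part of $Y_\infty$ omitted from $Y$ has mean at most $C\theta^{\sqrt\ell}=O(u^{-\infty})$. Since $z/V_\tau\le C_1u^{2\beta}$,
\[
\PP(H_0>z|\F_\tau)\ge\PP(Y_\infty>v+1)\big|_{v=z/V_\tau}-O(u^{-\infty})=(c_0-o(1))(V_\tau/z)^\alpha .
\]
Now \eqref{eq:over} and \eqref{eq:opt} give \eqref{eq:tail}.

Fix $v>0$. The count $\widetilde N(vu)$ is a sum of independent indicators whose probabilities tend to zero uniformly. For any fixed $T$, Lemma~\ref{lem:f} shows that \eqref{eq:tail} applies to all blocks with $s\le Td$, and that $\bar f_t/\bar f_s\to1$ uniformly within these blocks. By the uniform upper bound, the later blocks contribute at most $C\exp(-cT)du^{-\alpha}$ to the mean. Letting $d\to\infty$ and then $T\to\infty$, we obtain
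\begin{equation}\label{eq:mean}
\E\widetilde N(vu)=(1+o(1))\,c_*\Big(\frac{\omega}{vu}\Big)^\alpha\sum_{t\ge0}\bar f_t^{\,\alpha}=(1+o(1))\,v^{-\alpha}L_dx^{-\kappa}.
\end{equation}
By Lemma~\ref{lem:transfer} and Proposition~\ref{prop:red}, for fixed $z>0$ and $\epsilon\in(0,1)$, with probability tending to one,
\begin{equation}\label{eq:sand}
\widetilde N((1+\epsilon)z^2u)-\mathcal E\le N(W_\infty,zx)\le\widetilde N((1-\epsilon)z^2u)+\mathcal E .
\end{equation}

In case (a), the mean in \eqref{eq:mean} tends to infinity and bounds the variance, and $\mathcal E=o_\PP(L_dx^{-\kappa})$. Take $z=1$ in \eqref{eq:sand} and let $\epsilon\to0$.

In case (b), take $x=L_d^{1/\kappa}$. Then $\PP(\mathcal E=0)\to1$. By \eqref{eq:mean} and the Poisson limit theorem for independent rare events, the points $(\omega\bar f_sH_s/u)^{1/2}$ converge to a Poisson process that gives $(z,\infty]$ the mean $z^{-\kappa}$. The two counts $\widetilde N$ in \eqref{eq:sand} differ with probability $O(\epsilon)+o(1)$. Hence, for any finite set of levels $z$, the counts $N(W_\infty,zx)$ converge jointly to those of this process.\qed

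\subsection{Proof of Corollary~\ref{cor:flat}}
By \eqref{eq:T}, $\T$ acts on the coordinates $(a,a')$ of $\diag(a,a'I_{d-1})$ through the matrix
\[
\begin{pmatrix}\E A^2& b\mu_1\mu\\[2pt] \dfrac{b\mu_1\mu}{d-1}& 1-\dfrac{b\mu(2-\mu)}{d-1}+O(d^{-2})\end{pmatrix},
\qquad 1-\E A^2=b\mu_1\big(2-(b+2)\mu_1\big)>0 .
\]
Its eigenvalues are $\E A^2+O(1/d)$ and $1-\gamma/d+O(d^{-2})$, where
\[
\gamma=b\mu(2-\mu)-\frac{(b\mu_1\mu)^2}{1-\E A^2}=\frac{2b\mu}{\omega_\infty}.
\]
The corresponding eigenvectors have the forms $(1,O(1/d))$ and $(O(1),1)$. Expanding the initial vector $(0,\mu/(d-1))$ in them gives $\bar f_{\lfloor zd\rfloor}\to\mu\exp(-\gamma z)$ for each $z>0$. By Lemma~\ref{lem:f} and dominated convergence, $d^{-1}\sum_t\bar f_t^{\,\alpha}\to\mu^\alpha/(\alpha\gamma)$. Since $\omega\to\omega_\infty$, the formula follows.\qed

\section{Conclusion}\label{sec:con}
For a linear layer trained on Gaussian data, the tail of the SGD iterates and the tail of the weight spectrum have the same index in high dimension. That index is set by the outlying directions of the input covariance. Rare excursions along these directions build up a power law in the singular values and leave the histogram of the entries Gaussian.

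The exact constant and the Poisson limit are proved for one outlier. For several outliers we obtain the exponent, and Proposition~\ref{prop:red} reduces the constant to a question about $k\times k$ matrices. We have not treated nonlinear networks, or step sizes beyond mean-square stability.

\end{document}
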